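# A Moment Proof for Supersmooth Testing on the Sphere over Analytic Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim, Koo and Pham Ngoc (2016) obtained separation rates over analytic classes for a data driven test of uniformity on the sphere under supersmooth noise. We give a short, self-contained proof for the same test. Its level follows from a fourth moment and its power from a variance, so no exponential inequality or normal approximation for U-statistics is needed. One equation determines the cutoff in every smoothness regime. We also rederive the lower bounds, and we show by counterexamples that some of the printed statements must be amended.

**Keywords:** Spherical deconvolution, adaptive testing, supersmooth error, analytic classes, fourth moment.
**MSC 2010.** Primary 62G10, secondary 62H11.

## 1 Introduction

This paper concerns the problem of deciding whether randomly rotated directions were uniformly distributed before they were rotated. The data are independent copies

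$$Y_i=W_iX_i,\qquad i=1,\dots,N, \tag{1}$$

of $Y=WX$, where $X\in\mathbb S^2$ has an unknown density $f$ and the rotation $W\in\mathbb{SO}(3)$, independent of $X$, has a known density $h$. The noise is supersmooth, meaning that its Fourier coefficients decay exponentially. The alternatives are analytic, meaning that those of $f$ do too.

For estimation in model (1), see Healy et al. (1998) and Kim and Koo (2002). Lacour and Pham Ngoc (2014), motivated by the arrival directions of cosmic rays, treated testing over Sobolev classes. Analytic classes were treated by Kim, Koo and Pham Ngoc (2016), hereafter KKP. Their main result (Theorems 4–6) gives the rates attained by a maximum of U-statistics over a growing set of cutoffs. Their Theorems 1–3 are the accompanying lower bounds.

The difficult step is to control this maximum under the null hypothesis. KKP, like Lacour and Pham Ngoc, use the exponential inequality of Giné et al. (2000), for which four norms of the kernel must be estimated. Fromont and Laurent (2006) for direct observations, and Schluttenhofer and Johannes (2020b) on the circle, also use exponential inequalities. On the real line, Butucea et al. (2009) prove a Berry–Esseen theorem for degenerate U-statistics.

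We show that these tools can be avoided here. After division by the threshold of KKP, the statistic with cutoff $K$ is built from inner products of bounded vectors whose second moment in any direction is $O(1/K)$. Counting terms then bounds its fourth moment under the null by $O(K^{-2}+N^{-1})$, which can be summed over the cutoffs. The same two properties of the vectors give the power. This argument replaces the six cases in the proofs of Theorems 4–6, uses none of their lemmas, and covers all smoothness indices.

Three amendments to the printed statements are needed, and Section 5 shows that each is unavoidable.

- A factor $p$, present in the proofs of Theorems 2 and 5 of KKP, is missing from their statements.
- The separation constant must depend on the critical value of the test, which KKP leave unspecified.
- The lower bounds hold in general only along a subsequence of sample sizes. Our Theorem 3 restores optimality up to a logarithmic factor along the full sequence.

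Several ingredients are borrowed. Expanding the fourth moment of a degenerate U-statistic over graphs is classical (de Jong, 1987). Our variance bound and its use for the power follow the treatment of a single cutoff on the circle by Schluttenhofer and Johannes (2020a). Butucea and Tsybakov (2007) define a bandwidth by a balance equation similar to ours. The two-point lower bound is that of KKP. Rates expressed through integer cutoffs appear for Gaussian sequences in Baraud (2002) and Laurent et al. (2012); see also Ingster et al. (2012).

Section 2 collects the harmonic analysis and Section 3 defines the test. The results are stated in Section 4 and the counterexamples in Section 5. Section 6 contains their proofs, and the two lemmas are proved in the Appendix.

## 2 Some preliminaries

The facts in this section are standard (Vilenkin, 1968; Healy et al., 1998). Let $\phi_k=(\phi_{kl})_{|l|\le k}$ be the vector of real spherical harmonics of degree $k\ge0$. The functions $\phi_{kl}$ form an orthonormal basis of $L^2(\mathbb S^2)$ for the surface measure and satisfy the addition formula

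$$\|\phi_k(y)\|^2=\frac{2k+1}{4\pi}. \tag{2}$$

For a rotation $w$ we have $\phi_k(wx)=D_k(w)\phi_k(x)$, where the orthogonal matrices $D_k(w)$ form the irreducible representation of dimension $2k+1$.

Put $\hat f_k=\int f\phi_k$ and $\hat h_k=\mathbb E D_k(W)$. The density of $Y$ is $g(y)=\mathbb E f(W^{-1}y)$. This formula and the independence of $W$ and $X$ give

$$\|g\|_\infty\le\|f\|_\infty,\qquad \hat g_k=\hat h_k\hat f_k. \tag{3}$$

Throughout, $C$ denotes a constant that may change from line to line and does not depend on $N$, $K$ or $f$. We write $x_N\sim y_N$ if $x_N/y_N\to1$.

## 3 Testing uniformity on the sphere

### 3.1 Model and assumptions

**Analytic class.** Fix $p,r,Q>0$. The class $\mathcal A_{p,r}(Q)$ consists of the densities $f$ such that

$$\sum_{k\ge1}e^{2pk^r}\|\hat f_k\|^2\le Q^2 . \tag{4}$$

**Risk.** The null hypothesis is $f=f^0:=1/(4\pi)$. Let $\Delta_f^2=\|f-f^0\|_2^2=\sum_{k\ge1}\|\hat f_k\|^2$. For a test $T$ and a separation $\delta>0$, set

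$$R_N(T,\delta)=\mathbb P_{f^0}(T=1)+\sup\{\mathbb P_f(T=0): f\in\mathcal A_{p,r}(Q),\ \Delta_f\ge\delta\}$$

and $R_N^*(\delta)=\inf_TR_N(T,\delta)\le 1$. Both are nonincreasing in $\delta$. The risk $R_N(T,\mathcal A_{p,r}(Q),M,\varepsilon)$ of KKP is our $R_N(T,M\varepsilon)$.

**Noise.** The matrices $\hat h_k$ are invertible. With constants $q,s,b_0,b_1>0$ and $\nu_0,\nu_1\in\mathbb R$, we use the following conditions for $k\ge1$:

$$\|\hat h_k^{-1}\|_{\rm op}\le b_0k^{\nu_0}e^{qk^s}, \tag{5}$$

$$\|\hat h_k\|_{\rm op}\le b_1k^{-\nu_1}e^{-qk^s}. \tag{6}$$

Together they force $\nu_1\le\nu_0$, because the product of the two norms is at least $1$.

### 3.2 Test procedure

Let $\Phi_k=\hat h_k^{-1}\phi_k$, so that $\mathbb E_f\Phi_k(Y)=\hat f_k$ by (3). The statistic

$$U_K=\frac1{N(N-1)}\sum_{i\ne j}\sum_{k=1}^K\langle\Phi_k(Y_i),\Phi_k(Y_j)\rangle$$

has mean $\sum_{k=1}^K\|\hat f_k\|^2$. The threshold (27) of KKP can be written as

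$$\tau_K=\frac{v(K)}N,\qquad v(x)=x^ae^{2qx^s},\qquad a=2\nu_0+1+\max(1-s,0).$$

With $S_K=U_K/\tau_K$ and a critical value $c>0$, their test is

$$T_{\mathtt A}=\mathbb 1\Big(\max_{L\le K\le U}|S_K|>c\Big),$$

where

$$L=\Big\lceil\Big(\frac{\log\log N}{s}\Big)^{1/\max(s,2-s)}\Big\rceil,\qquad U=\Big\lceil\Big(\frac{\log N}{2\kappa}\Big)^{1/s}\Big\rceil .$$

We take $\kappa=q$, so that the test does not depend on $(p,r,Q)$. When $r>s$ we also allow any other constant $\kappa>0$, which includes the choice $\kappa=p_0$ in Theorem 4 of KKP.

KKP write $c=M_2^{-1/2}$ for an unspecified constant $M_2$, and they compute the power with $c=1$. We treat every $c>0$.

## 4 Asymptotic results for analytic classes

For $b\in\mathbb R$, the function $F_b(x)=x^b\exp(2px^r+2qx^s)$ is eventually increasing and tends to infinity. For large $N$, let $z_b$ be the largest solution of $F_b(z)=N$, and define $\psi_N(b)>0$ by

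$$\psi_N(b)^2=e^{-2pz_b^r}=\frac{z_b^{\,b}\,e^{2qz_b^s}}{N}. \tag{7}$$

All six rates of KKP come from this formula.

**Lemma 1.** *Let $\ell=\log N$. Then $z_b$ is of exact order $\ell^{1/\max(r,s)}$, and $L\le\lfloor z_b\rfloor\le U$ for large $N$. Moreover,*

$$\psi_N(b)\sim\begin{cases}
\exp\Big[-\dfrac\ell2+q\Big(\dfrac{\ell}{2p}\Big)^{s/r}+\dfrac b{2r}\log\dfrac{\ell}{2p}\Big]&\text{if } s<r/2,\\[3mm]
\exp\Big[-\dfrac{p\,\ell}{2(p+q)}+\dfrac{p\,b}{2(p+q)r}\log\dfrac{\ell}{2(p+q)}\Big]&\text{if } s=r,\\[3mm]
\exp\Big[-p\Big(\dfrac{\ell}{2q}\Big)^{r/s}\Big]&\text{if } r<s/2 .
\end{cases}$$

### 4.1 Lower bounds for separation rates

**Theorem 1.** *Assume (6) and let $b<2\nu_1$. For $0<M<Q$,*

$$\limsup_{N\to\infty}R_N^*\big(M\psi_N(b)\big)=1 .$$

*The upper limit is a limit if $r<1$, or if $r=1$ and $M\le Qe^{-p}$. If $r=s\le1$, the limit is $1$ for every $M>0$.*

Theorems 1 and 3 of KKP correspond to $b=2\nu_0+1-s/2$, for which $b<2\nu_1$ is exactly their hypothesis. Their Theorem 2 corresponds to $b=2\bar\nu_1$, with $\bar\nu_1<\nu_1$.

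### 4.2 Upper bounds

The following moment bounds are all that we need to know about the fluctuations of $S_K$.

**Lemma 2.** *Assume (5). For all $K\ge1$, $N\ge2$ and $f\in\mathcal A_{p,r}(Q)$,*

$$\operatorname{Var}_fS_K\le\frac{C\,(1+\mathbb E_fS_K)}{K}. \tag{8}$$

*If $\mathbb E_fS_K=0$, in particular if $f=f^0$, then*

$$\mathbb E_fS_K^4\le C\Big(\frac1{K^2}+\frac1N\Big). \tag{9}$$

Here is the main theorem.

**Theorem 2.** *Assume (5), and let $p,r,Q,c>0$. If $M>(Q^2+c)^{1/2}$, then*

$$\lim_{N\to\infty}R_N\big(T_{\mathtt A},M\psi_N(a)\big)=0 .$$

*If $r<s/2$, the condition $M>Q$ is sufficient, whatever the value of $c$.*

**Remark 1.** By Lemma 1, the rate $\varepsilon_{\mathtt U}$ of KKP is equivalent to $\psi_N(a)$ in their Theorem 4, and also in their Theorem 5 once the factor $p$ is restored. Their condition $M>(Q^2+2)^{1/2}$ therefore suffices for every $c\le2$, including the value $c=1$ used in their power calculations. In their Theorem 6 we have $\varepsilon_{\mathtt U}\sim Q\psi_N(a)$, so their condition can be weakened to $M>1$, for every $c$.

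Keeping the cutoff an integer gives a rate that is optimal up to a power of $\log N$ at all large sample sizes.

**Theorem 3.** *Assume (5) and (6). Let $K=\lfloor z_a\rfloor$ and $\rho_N^2=\max\{e^{-2p(K+1)^r},\tau_K\}$. If $M>(Q^2+c)^{1/2}$ and $\gamma>a/2-\nu_1$, then*

$$R_N(T_{\mathtt A},M\rho_N)\to0\qquad\text{and}\qquad R_N^*(K^{-\gamma}\rho_N)\to1 .$$

## 5 Illustration: the amendments are necessary

This section is not used in the proofs of Theorems 1–3. We first note that all $q,s>0$ and $\nu_0=\nu_1=\nu$ occur. For small $\beta>0$, the function

$$h=1+\beta\sum_{k\ge1}(2k+1)k^{-\nu}e^{-qk^s}\operatorname{tr}D_k$$

is a density for the Haar probability measure, and Schur orthogonality gives $\hat h_k=\beta k^{-\nu}e^{-qk^s}I$.

### 5.1 The missing factor

The rates printed in Theorems 2 and 5 of KKP are equivalent to $\psi_N(2\bar\nu_1/p)$ and $\psi_N(a/p)$ respectively. Take $r=s=\nu_0=\nu_1=1$, so that $a=3$.

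For $p=2$, the printed upper rate is $\psi_N(3/2)$. By our Theorem 1, the minimax risk at any constant multiple of this rate tends to $1$.

For $p=1/4$ and $\bar\nu_1=1/2$, the printed lower rate is $\psi_N(4)$. Since $\psi_N(3)=o(\psi_N(4))$, our Theorem 2 shows that the risk of $T_{\mathtt A}$ at any constant multiple of this rate tends to $0$.

### 5.2 Subsequences and the critical value

**Proposition 1.** *Assume (5) and let $b\in\mathbb R$.*

1. *If $\min(r,s)>1$, then $\liminf_NR_N(T_{\mathtt A},M\psi_N(b))=0$ for every $M>0$.*
2. *If $r=1$ and $s>2$, the same holds for every $M>Qe^{-p}$.*
3. *If $r=s=1$ and $M>0$ is fixed, then $\liminf_N R_N(T_{\mathtt A},M\psi_N(a))\ge1/2$ for all sufficiently large $c$.*

Since $\nu_1\le\nu_0$, the hypotheses of Theorems 1 and 3 of KKP force $s>2$. By part 1, their three lower bounds, which are stated with $\liminf$, therefore fail whenever $r>1$. This includes every case of their Theorem 1. The cause is that the degree $K_{\mathtt L}$ of the harmonic used in their proofs need not be an integer.

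Part 2 shows that the constant $Qe^{-p}$ in our Theorem 1 is sharp when $s>2$. Part 3 shows that the condition on $M$ in our Theorem 2 must involve $c$.

## 6 Proofs

In this section $N$ is assumed large.

### Proof of Theorem 1

We first show that, for integers $k=k_N\to\infty$ and numbers $\delta=\delta_N>0$,

$$\delta\le Qe^{-pk^r}\ \text{ and }\ N\delta^2k^{-2\nu_1}e^{-2qk^s}\to0\quad\Longrightarrow\quad R_N^*(\delta)\to1. \tag{10}$$

Let $f^1=f^0+\delta\phi_{k0}$. This function integrates to $1$ and satisfies (4). It is positive, since $\delta\|\phi_{k0}\|_\infty\to0$ by (2). Thus $f^1\in\mathcal A_{p,r}(Q)$ and $\Delta_{f^1}=\delta$.

Let $g^1$ be the corresponding density of $Y$, and let $\Lambda=\prod_i4\pi g^1(Y_i)$ be the likelihood ratio. By (3) and (6),

$$\mathbb E_{f^0}\Lambda^2=\big(1+4\pi\|g^1-f^0\|_2^2\big)^N\le\exp\big(4\pi N\delta^2\|\hat h_k\|_{\rm op}^2\big)\to1 .$$

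Since $\mathbb E_{f^0}\Lambda=1$, it follows that $\mathbb E_{f^0}|\Lambda-1|\to0$. Every test satisfies $\mathbb P_{f^0}(T=1)+\mathbb P_{f^1}(T=0)\ge1-\mathbb E_{f^0}|\Lambda-1|$, which proves (10).

Now take $k=\lceil z_b\rceil$ and

$$\delta=Qe^{-pk^r}=Qe^{-p(k^r-z_b^r)}\psi_N(b).$$

Since $N\le F_b(k)$, we have $N\delta^2k^{-2\nu_1}e^{-2qk^s}\le Q^2k^{b-2\nu_1}\to0$, so (10) applies. It remains to bound $k^r-z_b^r$.

This difference tends to $0$ if $r<1$, and is at most $1$ if $r=1$. For arbitrary $r$, consider $N=\lfloor F_b(j)\rfloor$ with integer $j\to\infty$. Then $z_b\le k\le j$, and since $x^be^{2qx^s}$ is eventually increasing,

$$0\le 2p(k^r-z_b^r)\le\log\big(F_b(j)/N\big)\to0 .$$

This proves the first two assertions. The last follows by applying them to some $b'\in(b,2\nu_1)$, because $\psi_N(b)=o(\psi_N(b'))$ when $r=s$. ∎

### Proof of Theorem 2

*Error of the first kind.* By Markov's inequality and (9),

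$$\mathbb P_{f^0}(T_{\mathtt A}=1)\le\frac C{c^4}\sum_{K=L}^U\Big(\frac1{K^2}+\frac1N\Big)\le\frac C{c^4}\Big(\frac2L+\frac UN\Big)\to0 .$$

*Error of the second kind.* Fix $c'>c$. Suppose that $\delta=\delta_N$ satisfies

$$\delta^2\ge Q^2e^{-2p(K+1)^r}+c'\tau_K\quad\text{for some integer }K=K_N\in[L,U]. \tag{11}$$

If $f\in\mathcal A_{p,r}(Q)$ and $\Delta_f\ge\delta$, then (4) gives

$$\mathbb E_fU_K=\Delta_f^2-\sum_{k>K}\|\hat f_k\|^2\ge\delta^2-Q^2e^{-2p(K+1)^r}\ge c'\tau_K .$$

Hence $\mu:=\mathbb E_fS_K\ge c'$. By Chebyshev's inequality and (8),

$$\mathbb P_f(T_{\mathtt A}=0)\le\mathbb P_f(S_K\le c)\le\frac{C(1+\mu)}{K(\mu-c)^2}\le\frac{C(1+c')}{L(c'-c)^2}\to0,$$

uniformly in $f$. So (11) implies $R_N(T_{\mathtt A},\delta)\to0$.

*Choice of the cutoff.* Take $K=\lfloor z_b\rfloor$, which lies in $[L,U]$ by Lemma 1. Since $K\le z_b<K+1$ and $v$ is eventually increasing, (7) gives

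$$Q^2e^{-2p(K+1)^r}+c'\tau_K\le\big(Q^2+c'z_b^{\,a-b}\big)\psi_N(b)^2 .$$

The first assertion follows with $b=a$ and $c'=M^2-Q^2$. If $r<s/2$, take $b=a+1$ and $c'=2c$. By Lemma 1 the right side is then $(Q^2+o(1))\psi_N(a)^2$, which gives the second assertion. ∎

### Proof of Theorem 3

The first limit follows from (11) with $c'=M^2-Q^2$.

For the second, the inequalities $F_a(K)\le N\le F_a(K+1)$ say that $\tau_K\le e^{-2pK^r}$ and $e^{-2p(K+1)^r}\le\tau_{K+1}$. Hence $\rho_N^2=\min\{e^{-2pk^r},\tau_k\}$ for some $k\in\{K,K+1\}$.

Put $\delta=K^{-\gamma}\rho_N$. We have $\gamma>0$ because $\nu_1\le\nu_0$, so eventually $\delta\le Qe^{-pk^r}$. Also

$$N\delta^2k^{-2\nu_1}e^{-2qk^s}\le K^{-2\gamma}k^{a-2\nu_1}\to0,$$

and (10) applies. ∎

### Proof of Proposition 1

*Part 1.* For integers $K\to\infty$, put $x=K+\frac12$ and $N=\lfloor F_b(x)\rfloor$. Then $\lfloor z_b\rfloor=K$ and $\psi_N(b)^2\ge e^{-2px^r}$. Because $r,s>1$,

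$$e^{2px^r}e^{-2p(K+1)^r}\to0,\qquad e^{2px^r}\tau_K\sim K^{a-b}e^{-2q(x^s-K^s)}\to0 .$$

So $\delta=M\psi_N(b)$ satisfies (11) along this subsequence.

*Part 2.* Take $N=\lceil F_{a+1}(K)\rceil$. Then $0\le2p(z_{a+1}-K)\le\log(N/F_{a+1}(K))\to0$. Lemma 1 gives $K\in[L,U]$ and $\psi_N(b)\sim\psi_N(a+1)\sim e^{-pK}$. Since $\tau_K\le e^{-2pK}/K$, the right side of (11) is $(Q^2e^{-2p}+o(1))\psi_N(b)^2$, and the claim follows.

*Part 3.* Fix an integer $j\ge0$ with $Qe^{pj}\ge M$. Put $k=\lfloor z_a\rfloor-j$ and $\delta=M\psi_N(a)\le Qe^{-pk}$, and let $f^1$ be as in the proof of (10).

For $K<k$ we have $\mathbb E_{f^1}S_K=0$. For $K\ge k$ we have $0\le\mathbb E_{f^1}S_K\le M^2v(z_a)/v(k)\le B$, where $B$ does not depend on $N$ or $c$. Use (9) in the first range and (8) in the second. For $c>B$ this gives

$$\mathbb P_{f^1}(T_{\mathtt A}=1)\le o(1)+\frac Uk\cdot\frac{C(1+B)}{(c-B)^2}.$$

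The ratio $U/k$ is bounded when $r=s=1$, so the last term is below $1/2$ for large $c$. ∎

## 7 Appendix

### Proof of Lemma 1

Write $z=z_b$, so that

$$2pz^r+2qz^s+b\log z=\ell .$$

This gives the order of $z$, and hence $\lfloor z\rfloor\ge L$ for large $N$. It also gives $2qz^s\le\ell$ for large $N$, and $z^s=o(\ell)$ when $r>s$. Thus $z\le U$.

If $s<r/2$, then $z^r=\frac{\ell}{2p}\big(1+O(\ell^{s/r-1})\big)$. Therefore $z^b\sim(\ell/2p)^{b/r}$ and

$$z^s=(\ell/2p)^{s/r}+O(\ell^{2s/r-1})=(\ell/2p)^{s/r}+o(1).$$

Insert these in the last expression of (7).

If $r<s/2$, the same computation with the roles exchanged gives $z^r=(\ell/2q)^{r/s}+o(1)$. Insert this in $\psi_N(b)=e^{-pz^r}$.

If $r=s$, then $\psi_N(b)^2=(z^b/N)^{p/(p+q)}$ and $z^r\sim\ell/(2(p+q))$. ∎

### Proof of Lemma 2

Define the independent, identically distributed vectors

$$Z_i=v(K)^{-1/2}\big(\Phi_1(Y_i),\dots,\Phi_K(Y_i)\big),$$

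and put $m=\mathbb E_fZ_1$ and $G_{ij}=\langle Z_i,Z_j\rangle$. Then

$$S_K=\frac1{N-1}\sum_{i\ne j}G_{ij},\qquad\mathbb E_fS_K=N\|m\|^2 .$$

*The vectors are bounded.* We have $\log v(k)-\log v(k-1)\sim2qs\,k^{s-1}$. Hence, for large $k$,

$$k^{2\nu_0+1}e^{2qk^s}=v(k)\min(1,k^{s-1})\le C\big(v(k)-v(k-1)\big).$$

Sum over $k$. The finitely many initial terms are absorbed because $\inf_{K\ge1}v(K)>0$. With (2) and (5), we obtain

$$\|Z_1\|^2\le\frac C{v(K)}\sum_{k=1}^Kk^{2\nu_0+1}e^{2qk^s}\le C. \tag{12}$$

*The vectors are small in each direction.* By (2), (3) and (4),

$$\|g\|_\infty\le\|f\|_\infty\le\frac1{4\pi}+Q\sum_{k\ge1}\sqrt{2k+1}\,e^{-pk^r}\le C .$$

The sequence $k^{2\nu_0}e^{2qk^s}$ is positive and eventually increasing, and $a\ge2\nu_0+1$. So (5) gives $\max_{1\le k\le K}\|\hat h_k^{-1}\|_{\rm op}^2\le Cv(K)/K$. For any vector $u=(u_1,\dots,u_K)$, orthonormality of the harmonics now yields

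$$\mathbb E_f\langle Z_1,u\rangle^2\le\frac{\|g\|_\infty}{v(K)}\sum_{k=1}^K\big\|(\hat h_k^{-1})^\top u_k\big\|^2\le\frac CK\|u\|^2. \tag{13}$$

By (12), (13) and independence,

$$|G_{12}|\le C,\qquad\mathbb E_fG_{12}^2\le\frac CK,\qquad\mathbb E_fG_{12}G_{13}=\mathbb E_f\langle Z_1,m\rangle^2\le\frac CK\|m\|^2. \tag{14}$$

*Variance.* Terms $G_{ij}$ with disjoint pairs of indices are independent. Therefore

$$(N-1)^2\operatorname{Var}_fS_K\le2N^2\,\mathbb E_fG_{12}^2+4N^3\,\mathbb E_fG_{12}G_{13}\le\frac{CN^2}K\big(1+N\|m\|^2\big),$$

which is (8).

*Fourth moment.* Suppose that $\mathbb E_fS_K=0$, so that $m=0$. Expand $(N-1)^4\,\mathbb E_fS_K^4$ as a sum of terms

$$\mathbb E_f\,G_{i_1j_1}G_{i_2j_2}G_{i_3j_3}G_{i_4j_4},\qquad i_t\ne j_t .$$

If some index occurs exactly once among the eight, the product is linear in the corresponding centred vector, and the term vanishes. Every other term has at most four distinct indices.

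There are $O(N^3)$ terms with at most three distinct indices, and each is at most $C$ by (14).

In the remaining $O(N^4)$ terms, each of four indices occurs exactly twice. The four pairs then form either two double edges or a cycle of length four. After relabelling, the product is

$$(G_{12}G_{34})^2\qquad\text{or}\qquad(G_{12}G_{34})(G_{23}G_{41}).$$

By the Cauchy–Schwarz inequality and independence, both have expectation at most $(\mathbb E_fG_{12}^2)^2\le C/K^2$.

Thus $(N-1)^4\,\mathbb E_fS_K^4\le C(N^3+N^4/K^2)$, which is (9). ∎
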